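# THE WINDOW OF MULTIPLE VALUES IN CONVEX GROWTH PROGRAMS WITH RECURSIVE UTILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded multi-sector convex growth programs with recursive utility, finitely many shocks and finite productivity at zero capital. An interior plan need not exist. Returns vanish like a power $\rho<1$ of capital, and the certainty equivalent is homogeneous and log-convex or log-concave, as is every power mean. Under regularity and irreducibility conditions, we compute an interval of marginal discount factors outside whose closure the Bellman operator has a unique fixed point at non-zero capital. Inside the interval it has a continuum of fixed points, and we determine the rates at which the concave ones vanish. Only the two endpoints are left undecided. The interval can contain discount factors below one for standard Epstein–Zin preferences. In an example, capital vanishes almost surely under the least fixed point and survives almost surely under the greatest.

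JEL classification: C61; D81; O41

Keywords: Recursive Utility; Thompson Aggregator; Bellman Operator; Stochastic Growth

## 1. Introduction

The Bellman equation of a program with recursive utility can have several solutions even when returns are bounded. Bloise and Vailakis [4] rule this out for convex programs with monotone concave aggregators. They require that some feasible plan eventually keeps returns away from zero along essentially every history of shocks. Later theorems for Epstein–Zin utility bound returns away from zero outright (Ren and Stachurski [19], Jaśkiewicz and Nowak [11]). In a growth model, such conditions fail as soon as a run of bad shocks can drive capital to zero. These theorems then do not say whether the value is unique, what the other solutions look like, or whether they prescribe different policies.

We answer these questions for multi-sector growth programs with finitely many shocks, finite productivity at zero capital and a homogeneous certainty equivalent (Assumptions 1–5). Three objects matter. The first is the marginal discount factor $\beta$ of the aggregator at zero utility, which may exceed one. The second is the power $\rho$ at which returns vanish with capital. The third is the largest risk-adjusted growth factor $\Gamma(\theta)$ that the linearised technology can give to the $\theta$-th power of capital, for $\theta$ in $[0,\rho]$.

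Our main result (Proposition 2) applies when $\rho<1$ and the certainty equivalent is log-convex or log-concave. It identifies a *window* of multiplicity, given in the two cases by

$$1<\beta<\frac{1}{\min\Gamma}\qquad\text{and}\qquad\frac{1}{\max\Gamma}<\beta<\frac{1}{\Gamma(\rho)}.$$

Outside the closure of the window, the fixed point is unique at non-zero capital. Inside the window there is a continuum of fixed points. The least and the greatest behave near zero like different powers of capital. Every other concave fixed point behaves like a third power, which also separates the initial guesses that lead value iteration to one extreme from those that lead it to the other. We make no claim at the two endpoints, and an example shows that $\beta$, $\rho$ and $\Gamma$ cannot always decide the matter there. When $\beta>1$, the threshold $1/\min\Gamma$ is valid without any curvature of the certainty equivalent, and also for $\rho=1$ (Proposition 1).

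Interiority is thus far from necessary for uniqueness. On the other hand, bounded returns, discounting and concavity together are not sufficient. For a one-sector Epstein–Zin program with risk aversion three, elasticity of substitution two and discount factor $0.99$, we find a continuum of continuous concave solutions. The least one exhausts capital almost surely, whereas all the other concave ones almost surely do not (Proposition 3).

The reasoning starts from a continuation value of order $|x|^\theta$ at small capital $x$. For $\theta<\rho$ current returns are negligible, and the Bellman operator multiplies such a value by about $\beta\Gamma(\theta)$. Iteration therefore lowers the exponent where $\beta\Gamma>1$ and raises it where $\beta\Gamma<1$. Multiplicity arises when this scalar motion has two stable rest points. The delicate step is to show that a stable exponent carries only one fixed point, because two maps with the same exponent may have an unbounded ratio. In the log-concave case we adapt the perturbation of Bloise and Vailakis [4]. Their interior plan is replaced by a small reserve, invested so that a higher power of capital grows in risk-adjusted terms.

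Section 2 presents two examples. Section 3 describes the program, and section 4 studies exponents. Section 5 contains the main result, and section 6 its consequences for optimal policy. Earlier work is discussed in section 7. Proofs are in the appendix.

## 2. Multiple values

Consider one sector with independent shocks and output $f(x,z)=\min\{R(z)x,1\}$. The Bellman equation is

$$v(x,z)=\sup_{0\le y\le f(x,z)}W\Big((f(x,z)-y)^\rho,\ \big(\mathbb E\,v(y,\cdot)^p\big)^{1/p}\Big).\tag{S}$$

Here $\Gamma(\theta)=(\mathbb E R^{\theta p})^{1/p}$. When $\min R<1$, no plan is interior, because capital vanishes if the worst shock repeats forever. The claims in the two examples follow from Propositions 1–3.

**Example 1** (Epstein–Zin utility [7])**.** Let $W(c,v)=c+\beta v$, with $\beta<1$, and let $p=(1-\gamma)/\rho$. Up to an increasing transformation, this is Epstein–Zin utility with risk aversion $\gamma$ and elasticity of substitution $1/(1-\rho)$. Take $\rho=1/2$ and $\gamma=3$, and let $R$ be $1/2$ or $4$ with equal probabilities. The window is

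$$(3\cdot2^{-5/3})^{1/4}<\beta<(65/32)^{1/4},$$

or approximately $0.986<\beta<1.194$. At $\beta=0.99$, the least solution is of order $x^{1/2}$ near zero. The greatest has exponent about $0.04$, and a continuum of concave solutions have exponent about $0.13$.

**Example 2** (Koopmans–Diamond–Williamson aggregator [13])**.** Let $W(c,v)=\log(1+c+\beta v)$, with $\beta>1$, and let $p=\rho=1$. If $R$ is $1/2$ or $4$ with equal probabilities, then $\min\Gamma=1$. The solution is unique at positive capital for every $\beta>1$, although no plan is interior. If $R$ is $1/4$ or $2$ instead, there is a continuum of solutions for $1<\beta<2^{5/3}/3$ and a unique solution for larger $\beta$. This threshold comes from $\theta=1/3$. Neither $\Gamma(0)$ nor $\Gamma(1)$ reveals it.

## 3. Recursive program

**3.1. Basic notation.** Shocks lie in a finite set $Z$ and capital lies in $X=\mathbb R^d_+$. We write $|x|=\sum_ix_i$, $\langle x\rangle=\min\{|x|,1\}$ and $e=(1,\dots,1)$. A state $(x,z)$ is *trivial* if $x=0$. All powers of $|x|$ and $\langle x\rangle$, including the zeroth, are set to zero at $x=0$. For maps on $X\times Z$, $v\lesssim w$ means that $v\le Kw$ at all non-trivial states for some constant $K$. We write $v\asymp w$ when $v\lesssim w\lesssim v$. The letters $k$ and $K$ denote positive constants that may change from line to line.

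**3.2. Feasibility restrictions.** As in [4], the correspondence $G:X\times Z\twoheadrightarrow X$ is continuous, has non-empty compact values, and has a convex graph for each $z$. The return $c(x,y,z)\ge0$, defined for $y$ in $G(x,z)$, is bounded, continuous and concave in $(x,y)$.

**Assumption 1** (Technology)**.** *If $y\in G(x,z)$, $x'\ge x$ and $0\le y'\le y$, then $y'\in G(x',z)$ and $c(x',y',z)\ge c(x,y,z)$. There are $\delta$ in $(0,1/d]$ and $N\ge1$ such that $\delta\langle x\rangle e\in G(x,z)$, and $|y|\le N|x|$ for all $y$ in $G(x,z)$.*

Thus disposal is free, any capital can produce a little of every capital good, and productivity is finite. The *linearised technology* is

$$H(x,z)=\bigcup_{t>0}t^{-1}G(tx,z).$$

Its graph is the convex cone generated by the graph of $G(\cdot,z)$. The set $H(x,z)$ increases with $x$ and contains both $G(x,z)$ and $\delta|x|e$. Its elements satisfy $|y|\le N|x|$.

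**Assumption 2** (Tangency)**.** *For every $\epsilon$ in $(0,1)$, there is $r>0$ such that $(1-\epsilon)H(x,z)\subset G(x,z)$ whenever $|x|\le r$.*

**Assumption 3** (Returns)**.** *There are $\rho$ in $(0,1]$ and $k,K>0$ such that, for all $y$ in $G(x,z)$ and $\mu$ in $[0,1]$,*

$$c(x,y,z)\le K\langle x\rangle^\rho\qquad\text{and}\qquad c(x,(1-\mu)y,z)\ge k\mu^\rho\langle x\rangle^\rho.$$

This holds when $c=q^\rho$, where consumption $q\ge0$ is concave, non-increasing in $y$, and satisfies $q(x,0,z)\asymp\langle x\rangle$.

**3.3. Recursive utility.** The aggregator $W:\mathbb R^2_+\to\mathbb R_+$ is a Thompson aggregator in the sense of [4]. That is, it is continuous, monotone and concave, $W(c,0)>0$ for $c>0$, and for each $c$ some $v$ satisfies $W(c,v)<v$.

**Assumption 4** (Marginal discount factor)**.** *The limit $\beta=\lim_{v\downarrow0}W(0,v)/v$ is positive and finite. For every $\beta'>\beta$, there is $K$ such that $W(c,v)\le\beta'v+Kc$ for all $(c,v)$.*

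The second requirement follows from the first when $W$ is Lipschitz or homogeneous of degree one.

The certainty equivalent $M:\mathbb R_+^Z\to\mathbb R_+^Z$ is continuous, monotone and homogeneous of degree one, and it leaves constants unchanged.

**Assumption 5** (Irreducibility)**.** *For every $K$, there is $K'$ such that any strictly positive $f$ with $K^{-1}f\le Mf\le Kf$ satisfies $\max f\le K'\min f$.*

We call $M$ *log-convex* if $M(f^{1-s}g^s)\le(Mf)^{1-s}(Mg)^s$ for all strictly positive $f,g$ and all $s$ in $(0,1)$. We call it *log-concave* if the reverse inequality holds. Assumptions 1–5 are in force throughout, whereas these two properties are imposed only where stated.

**Remark 1** (Power means)**.** Let $(Mf)(z)=\big(\sum_{z'}Q(z,z')f(z')^p\big)^{1/p}$ for an irreducible transition matrix $Q$, with the geometric mean at $p=0$. By Hölder's inequality, $M$ is log-convex for $p\ge0$ and log-concave for $p\le0$. It is concave for $p\le1$.

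Assumption 5 also holds. Whenever $Q(z,z')>0$, its hypothesis bounds $f(z')/f(z)$ if $p>0$ and $f(z)/f(z')$ if $p<0$. If $p=0$, it bounds $(I-Q)\log f$, and the kernel of $I-Q$ consists of the constants. Assumption 5 holds as well for any $M$ such that $(Mf)(z)$ does not depend on $z$.

**3.4. Bellman operator.** Writing $Mv(y,z)=(Mv(y,\cdot))(z)$, we set

$$(Tv)(x,z)=\sup_{y\in G(x,z)}W\big(c(x,y,z),Mv(y,z)\big).$$

Let $\bar c=\sup c$, and let $\bar\eta$ be the only root of $v=W(\bar c,v)$. Let $\mathcal V$ be the set of maps $X\times Z\to[0,\bar\eta]$ that vanish at trivial states. A map $v$ in $\mathcal V$ is a *subsolution* if $v\le Tv$ and a *supersolution* if $v\ge Tv$. It is *regular* if it is non-decreasing in $x$ and $v(tx,z)\ge tv(x,z)$ for $t$ in $[0,1]$. Every map in $\mathcal V$ that is concave in $x$ is regular.

**Lemma 1** (Extreme values)**.**

(a) *Every bounded non-negative fixed point of $T$ agrees at non-trivial states with a fixed point in $\mathcal V$.*

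(b) *The operator $T$ preserves regularity. If $M$ is concave, it also preserves concavity in $x$.*

(c) *Every sequence of regular maps has a subsequence converging at all interior $x$ to a regular map. Whenever regular maps $w_j$ converge in this way to a regular $w$, we have $Tw_j\to Tw$ at all states.*

(d) *The orbits of $0$ and of $\bar\eta\langle x\rangle^0$ converge pointwise to regular fixed points $\underline v$ and $\bar v$. Every supersolution lies above $\underline v$, and every subsolution lies below $\bar v$.*

As in [4], we disregard multiplicity at trivial states. From now on, fixed points are taken in $\mathcal V$.

## 4. Exponents

For $\theta$ in $[0,\rho]$, let $\mathcal H_\theta$ be the set of maps $h\asymp|x|^\theta$ that vanish at $x=0$ and are non-decreasing and homogeneous of degree $\theta$ in $x$. The operator

$$(Lh)(x,z)=\sup_{y\in H(x,z)}Mh(y,z)$$

maps $\mathcal H_\theta$ into itself. With $h_\theta(x,z)=|x|^\theta$, define the *growth factor*

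$$\Gamma(\theta)=\lim_{n\to\infty}\Big(\sup_{|x|=1,\ z\in Z}(L^nh_\theta)(x,z)\Big)^{1/n}.$$

It depends only on the linearised technology and on the certainty equivalent.

**Lemma 2** (Growth factor)**.** *The map $\Gamma$ is well defined, positive and continuous, and $\Gamma(0)=1$. For all $\theta$ and $\epsilon>0$, some $h$ in $\mathcal H_\theta$ satisfies*

$$(1-\epsilon)\Gamma(\theta)h\le Lh\le(1+\epsilon)\Gamma(\theta)h.$$

*If $M$ is log-convex, $\log\Gamma$ is convex. If $M$ is log-concave, $\log\Gamma$ is concave.*

The last statement relies on convexity of the technology, since a supremum over plans would not otherwise preserve concavity in $\theta$.

**Example 3** (Explicit formulae)**.** Let $G(x,z)=\{y\in X:|y|\le f(x,z)\}$ and $c=(f(x,z)-|y|)^\rho$. Suppose that $f$ is bounded, continuous, non-decreasing and concave, with $f(0,z)=0$. Suppose also that it is differentiable at zero, with strictly positive gradient $R(z)$. Then Assumptions 1–3 hold. For independent shocks and a power mean, $(R(z)\cdot x)^\theta$ is an eigenfunction of $L$, and

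$$\Gamma(\theta)=\max_{y\in X,\ |y|=1}\big(\mathbb E(R\cdot y)^{\theta p}\big)^{1/p}.$$

For $d=1$, Markov shocks and $p\ne0$, the number $\Gamma(\theta)^p$ is the Perron root of the matrix with entries $R(z)^{\theta p}Q(z,z')$.

A map $v$ has *exponent* $\theta$ if $\log v(x,z)/\log|x|\to\theta$ as $x\to0$, for every $z$. Let $v_*(r)$ and $v^*(r)$ be the infimum and the supremum of $v$ over the states with $|x|=r$. When $v$ is regular, both are non-decreasing in $r$, and $v_*(tr)\ge tv_*(r)$ for $t\le1$.

**Lemma 3** (Comparability)**.** *Every regular fixed point satisfies $v^*(r)\le Kv_*(r)$ for $r\le1$.*

The next lemma makes precise the motion of exponents described in the introduction.

**Lemma 4** (Barriers)**.** *Let $\theta$ be in $[0,\rho]$.*

(a) *If $\beta\Gamma(\theta)>1$, there is a regular subsolution $\varphi\asymp\langle x\rangle^\theta$. Moreover, there are $\sigma,k>0$ such that, for every regular supersolution $v$,*

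$$\limsup_{r\to0}\frac{v_*(r)}{r^{\theta+\sigma}}=\infty\quad\text{implies}\quad v\ge k\langle x\rangle^{\max\{\theta-\sigma,0\}}.$$

(b) *If $\beta\Gamma(\theta)<1$, there is $h$ in $\mathcal H_\theta$ such that $\min\{\bar\eta,Bh\}$ is a regular supersolution for all large $B$. Moreover, there is $\sigma>0$ such that, for every regular subsolution $v$,*

$$\liminf_{r\to0}\frac{v^*(r)}{r^{\theta-\sigma}}=0\quad\text{implies}\quad v\lesssim\langle x\rangle^{\min\{\theta+\sigma,\rho\}}.$$

**Lemma 5** (Admissible exponents)**.** *Let $v$ be a regular fixed point, and let $\theta_1$ and $\theta_2$ be the lower and upper limits of $\log v_*(r)/\log r$ as $r\to0$. Then $0\le\theta_1\le\theta_2\le\rho$, and one of the following holds:*

(i) *$\beta>1$ and $v\asymp1$;*

(ii) *$\beta\Gamma(\rho)<1$ and $v\asymp\langle x\rangle^\rho$;*

(iii) *$\beta\Gamma=1$ on $[\theta_1,\theta_2]$.*

## 5. Uniqueness and multiplicity

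We first show that a stable exponent determines the fixed point. We then show how to fill the gap between distinct fixed points.

**Lemma 6** (Stable exponents)**.** *Two regular fixed points coincide in each of the following cases.*

(a) *$\beta>1$, and both are $\asymp1$.*

(b) *$\rho<1$, and both are $\asymp\langle x\rangle^\rho$.*

(c) *$\rho<1$, $M$ is log-convex, both have exponent $\theta^*$, and $\beta\Gamma(\theta)<1$ for some $\theta$ in $[0,\theta^*)$.*

(d) *$\rho<1$, $\beta\le1$, $M$ is log-concave, both have exponent $\theta^*$, and $\beta\Gamma(\theta)>1$ for some $\theta$ in $(\theta^*,\rho]$.*

**Lemma 7** (Interpolation)**.** *Let $(x_0,z_0)$ be non-trivial. Suppose that $\underline v(x_0,z_0)<\xi<w(x_0,z_0)$ for every regular supersolution $w\asymp1$. Then some regular fixed point takes the value $\xi$ at $(x_0,z_0)$. It can be chosen concave in $x$ if $M$ is concave.*

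Our first result requires no curvature of $M$ and allows $\rho=1$.

**Proposition 1** (General certainty equivalents)**.** *Let Assumptions 1–5 hold.*

(a) *If $\beta\Gamma(\theta)>1>\beta\Gamma(\theta')$ for some $0\le\theta<\theta'\le\rho$, there is a continuum of regular fixed points.*

(b) *If $\beta\Gamma>1$ on $[0,\rho]$, the fixed point is unique.*

*In particular, there is a continuum of fixed points when $1<\beta<1/\min\Gamma$, and only one when $\beta>1/\min\Gamma$.*

For the main result, define the endpoints of the window by

$$\begin{aligned}\beta_-&=1,&\beta_+&=1/\min\Gamma&&\text{if $M$ is log-convex,}\\ \beta_-&=1/\max\Gamma,&\beta_+&=1/\Gamma(\rho)&&\text{if $M$ is log-concave.}\end{aligned}$$

The extrema are taken over $[0,\rho]$. If $M$ has both properties, either pair may be used.

**Proposition 2** (The window)**.** *Let Assumptions 1–5 hold with $\rho<1$, and let $M$ be log-convex or log-concave.*

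(a) *If $\beta\notin[\beta_-,\beta_+]$, the Bellman operator has a unique fixed point in $\mathcal V$. Every orbit in $\mathcal V$ converges to it pointwise.*

(b) *If $\beta_-<\beta<\beta_+$, then $\beta\Gamma-1$ passes from positive to negative at exactly one point $\theta^\circ$. Set $\theta^-=\inf\{\theta:\beta\Gamma(\theta)>1\}$ and $\theta^+=\sup\{\theta:\beta\Gamma(\theta)<1\}$. Then $0\le\theta^-<\theta^\circ<\theta^+\le\rho$, and the following hold.*

1. *The greatest fixed point has exponent $\theta^-$ and the least has exponent $\theta^+$. Every other regular fixed point has exponent $\theta^\circ$.*
2. *At any non-trivial state, every number between $\underline v$ and $\bar v$ is the value of a regular fixed point, which can be chosen concave if $M$ is concave. In particular, there is a continuum of fixed points.*
3. *The orbit of $v$ in $\mathcal V$ converges pointwise to $\underline v$ if $v\lesssim\langle x\rangle^\theta$ for some $\theta>\theta^\circ$. It converges pointwise to $\bar v$ if $\langle x\rangle^\theta\lesssim v$ for some $\theta<\theta^\circ$.*

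**Remark 2** (Ordinary discounting)**.** Consider program (S) with Epstein–Zin utility and $\rho<1$. The derivative of $\log\Gamma$ at $\theta$ has the sign of $\mathbb E[R^{\theta p}\log R]$. Hence the open window contains discount factors below one if and only if

$$\mathbb E\log R>0>\mathbb E\big[R^{1-\gamma}\log R\big].$$

When $\min R<1$, the second inequality holds for all large $\gamma$. So any such technology with $\mathbb E\log R>0$ and $\min R<1$ has multiple values for some Epstein–Zin preferences with $\beta<1$.

**Example 4** (An endpoint)**.** Take the deterministic program with $f(x)=\min\{x,1\}/2$ and $\rho=1/2$, so that $\Gamma(\theta)=2^{-\theta}$. The aggregators

$$W_1(c,v)=c+\min\{v,(1+v)/2\}\qquad\text{and}\qquad W_2(c,v)=c+v/(1+v)$$

both have $\beta=1=\beta_-$. Under $W_1$, the map $\langle x\rangle^0$ is a subsolution, whereas $\underline v\lesssim\langle x\rangle^{1/2}$ by Lemma 4(b). Hence $\underline v\ne\bar v$. Under $W_2$, the gap $\Delta=\sup(\bar v-\underline v)$ satisfies $\Delta\le\Delta/(1+\Delta)$, so it is zero. The same $\beta$, $\rho$ and $\Gamma$ are thus consistent with both outcomes.

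## 6. Extinction

The least fixed point is the limit of finite-horizon values with zero terminal utility. The greatest is the limit of the values obtained by adding a vanishing positive constant to the aggregator [4, Proposition 4]. Inside the window these two approximations disagree, and their long-run predictions can be opposite.

**Proposition 3** (Extinction and survival)**.** *Consider program (S) with independent shocks, Epstein–Zin utility, $\rho<1$ and $\beta_-<\beta<\min\{\beta_+,1\}$. Let $s=(\beta\Gamma(\rho))^{1/(1-\rho)}$, and let initial capital be positive.*

(a) *Under the policy that is optimal for $\underline v$, the saving rate tends to $s<1$ as $x\to0$. If $\log s+\mathbb E\log R<0$, capital converges to zero almost surely.*

(b) *Under the policy that is optimal for any other concave fixed point, including $\bar v$, the saving rate tends to one as $x\to0$. Almost surely, capital does not converge to zero.*

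In Example 1, $s\exp(\mathbb E\log R)=8\beta^2/\sqrt{65}<1$. Both conclusions therefore apply to every $\beta<1$ in the window.

## 7. Comments

The closest earlier work is that of Bloise and Vailakis [4], which builds on the Thompson aggregators of Marinacci and Montrucchio [15]. We take from it the framework and the idea of mixing an optimal plan with a second plan. That paper allows compact shock spaces, subhomogeneous certainty equivalents and infinite $\beta$, which we do not. It gives a sufficient condition for uniqueness, whereas we locate the boundary of uniqueness in a narrower class. Comparing two maps through the largest multiple of one that lies below the other is a device of Krasnosel'skiĭ [14] (see also Marinacci and Montrucchio [16]).

Bloise, Le Van and Vailakis [3] trace multiple values to multiple recursive utilities, provide further sufficient conditions for uniqueness, and argue for the greatest fixed point. Becker and Rincón-Zapatero [1] argue for the least solution of the Koopmans equation. Propositions 2 and 3 show when such a choice has to be made in growth programs, and how much can depend on it. Multiplicity itself is not new. Examples appear in [4], in Christensen [6] and in Montrucchio and Stanca [18].

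Spectral conditions for the utility of a given consumption process are due to Hansen and Scheinkman [10] and Borovička and Stachurski [5]. Their counterpart here is the single inequality $\beta\Gamma(\rho)<1$. Montrucchio and Stanca [18] obtain uniqueness among utilities comparable to consumption, and Lemma 6(b) is the analogous statement for the Bellman operator. In the log-concave case, $\beta\Gamma(\rho)<1$ holds throughout the window. The additional solutions are bounded but not comparable to returns, and they are detected only by $\Gamma$ at lower powers.

A threshold given by an extremum over exponential moments is familiar from spreading speeds in population models (Weinberger [20]) and from the transience of branching random walks (Gantert and Müller [8]). Lemma 4 is in the spirit of the comparison arguments for spreading speeds. Assumption 5 is a bounded-slice condition of the kind used in nonlinear Perron–Frobenius theory (Gaubert and Gunawardena [9]), where the discounted approximation in the proof of Lemma 2 is also standard. Extinction under time-additive utility is studied by Kamihigashi [12] and Mitra and Roy [17].

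## Appendix: Proofs

We first collect some inequalities. Since $W$ is concave and $W(0,0)=0$, for $t$ in $[0,1]$,

$$W(tc,tm)\ge tW(c,m),\qquad W(c,tm)\ge tW(c,m)+(1-t)W(c,0).\tag{1}$$

In particular, $T(tv)\ge tTv$. On $[0,\bar c]\times[0,\bar\eta]$, concavity also gives $W(c,0)\ge kc$ and $W(0,m)\ge km$. By Assumption 3, there is then a fixed $k_0>0$ such that

$$Tv\ge T0\ge k_0\langle x\rangle^\rho.\tag{2}$$

For $y$ in $G(x,z)$ and $\mu$ in $(0,1)$, the choice $y^\mu=(1-\mu)y+\mu\delta\langle x\rangle e$ is feasible. If $v$ is regular, then

$$W\big(c(x,y^\mu,z),Mv(y^\mu,z)\big)\ge(1-\mu)\,W\big(c(x,y,z),Mv(y,z)\big).\tag{3}$$

For $y=0$, this only requires $v$ to be non-decreasing. For such $v$, the choice $y=0$ may therefore be omitted from the supremum at non-trivial states.

**Proof of Lemma 1.** (a) A bounded fixed point is non-decreasing by free disposal. It satisfies $\sup v\le W(\bar c,\sup v)$, so $v\le\bar\eta$. Resetting it to zero at $x=0$ does not change $Tv$ at non-trivial states, because $y=0$ may be omitted. At trivial states the equation becomes $0=W(0,0)$.

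(b) Free disposal makes $Tv$ non-decreasing. If $y\in G(x,z)$, then $ty\in G(tx,z)$ and $c(tx,ty,z)\ge tc(x,y,z)$. Thus (1) gives $Tv(tx,z)\ge tTv(x,z)$. If $M$ and $v$ are concave, the objective is concave in $(x,y)$ on a convex graph, so $Tv$ is concave.

(c) A regular map satisfies $w(x',z)\ge tw(x,z)$ whenever $x'\ge tx$ and $t\le1$. Regular maps are therefore equicontinuous on compact subsets of the interior of $X$, and a subsequence converges uniformly on all such sets. Its pointwise lower limit on $X\times Z$ is a regular map $w$.

For the second claim, fix $x\ne0$. The choices $y^\mu$ lie in a compact subset of the interior, so the supremum over these choices converges as $w_j\to w$. By (3), this supremum lies between $(1-\mu)Tw_j(x,z)$ and $Tw_j(x,z)$, and likewise for $w$. Let $\mu\to0$.

(d) The two orbits are monotone and regular, so their limits are fixed points by (c). The bounds follow from the monotonicity of $T$. ∎

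**Proof of Lemma 2.** The operator $L$ is monotone, commutes with positive scalars, and satisfies $\delta^\theta h_\theta\le Lh_\theta\le N^\theta h_\theta$. The sequence defining $\Gamma(\theta)$ is thus submultiplicative, and $\Gamma(\theta)$ exists in $[\delta^\theta,N^\theta]$. By iteration, for $h$ in $\mathcal H_\theta$,

$$\inf\frac{Lh}{h}\le\Gamma(\theta)\le\sup\frac{Lh}{h}.\tag{4}$$

*Approximate eigenfunctions.* The space $\mathcal H_\theta$ is complete for the metric $\sup|\log(h/h')|$, and $L$ is non-expansive. For $s$ in $(0,1)$, the contraction $h\mapsto(Lh)^{1-s}h_\theta^s$ has a fixed point $h$. Put $g=\log(h/h_\theta)$ and $C=\sup|\log(Lh_\theta/h_\theta)|$. Then

$$\sup|g|\le(1-s)(\sup|g|+C)\qquad\text{and}\qquad\log\frac{Lh}{h}=\frac{s}{1-s}\,g.$$

Hence $|\log(Lh/h)|\le C$. With $f=h(e,\cdot)$, monotonicity and homogeneity give

$$\delta^\theta|x|^\theta Mf(z)\le Lh(x,z)\le N^\theta|x|^\theta Mf(z).$$

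So $h(x,z)/|x|^\theta$ is within a constant factor of $Mf(z)$, uniformly in $s$. Taking $x=e$ and applying Assumption 5, we find that $\max f/\min f$, and hence $\sup g-\inf g$, is bounded uniformly in $s$. The oscillation of $\log(Lh/h)$ therefore vanishes as $s\to0$, and (4) gives the claim.

*Continuity.* Let $h\in\mathcal H_\theta$ and $0<\sigma\le\rho-\theta$. Replacing $y$ in $H(x,z)$ by $(1-\mu)y+\mu\delta|x|e$ gives the first inequality in

$$(1-\mu)(\mu\delta)^\sigma|x|^\sigma Lh\le L(|x|^\sigma h)\le N^\sigma|x|^\sigma Lh.$$

By iteration, $(1-\mu)(\mu\delta)^\sigma\le\Gamma(\theta+\sigma)/\Gamma(\theta)\le N^\sigma$ for every $\mu$ in $(0,1)$. This proves continuity.

*Curvature.* Let $\theta=(1-s)\theta'+s\theta''$, and let $h'$ and $h''$ be approximate eigenfunctions for $\theta'$ and $\theta''$. If $M$ is log-convex, then $L(h'^{\,1-s}h''^{\,s})\le(Lh')^{1-s}(Lh'')^s$. By (4), letting $\epsilon\to0$, we get $\Gamma(\theta)\le\Gamma(\theta')^{1-s}\Gamma(\theta'')^s$.

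If $M$ is log-concave, define $h$ in $\mathcal H_\theta$ by

$$h(x,z)=\sup\{h'(x',z)^{1-s}h''(x'',z)^s:\ x',x''\in X,\ x'+x''\le x\}.$$

For such $x',x''$, and non-zero $y'$ in $H(x',z)$ and $y''$ in $H(x'',z)$, the sum $y'+y''$ lies in $H(x,z)$. Moreover, $Mh(y'+y'',z)\ge Mh'(y',z)^{1-s}Mh''(y'',z)^s$. Taking suprema gives $Lh\ge(1-\epsilon)\Gamma(\theta')^{1-s}\Gamma(\theta'')^sh$, and (4) concludes. ∎

**Proof of Lemma 3.** Fix $r\le1$ and put $f=v(re,\cdot)$, so that $f\ge k_0r^\rho$ by (2). Let $r\le|x|\le dr$. The choice $\delta re$ is feasible, so

$$v(x,z)\ge W(0,\delta Mf(z))\ge kMf(z).$$

Every feasible $y$ satisfies $y\le Ndre$, and so $v(y,\cdot)\le Ndf$. Assumptions 3 and 4 then give

$$v(x,z)\le(\beta+1)Nd\,Mf(z)+Kr^\rho\le KMf(z).$$

The constants do not depend on $r$. Taking $x=re$, Assumption 5 bounds $\max f/\min f$. The two displays then give the claim. ∎

**Proof of Lemma 4.** (a) We first establish the following property.

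**(P)** *There are $h\in\mathcal H_\theta$, $\beta'\in(0,\beta)$, $\kappa>1$ and $r_0,\nu\in(0,1)$ such that, whenever $0<|x|\le r_0$, some $y$ in $G(x,z)$ satisfies $|y|\ge\nu|x|$ and $\beta'Mh(y,z)\ge\kappa h(x,z)$.*

Take $h$ from Lemma 2, and take $y_1$ in $H(x,z)$ with $Mh(y_1,z)\ge(1-\epsilon)Lh(x,z)$. Let $y=(1-\epsilon)[(1-\epsilon)y_1+\epsilon\delta|x|e]$. By Assumption 2, $y$ is feasible for small $|x|$, and $Mh(y,z)\ge(1-\epsilon)^4\Gamma(\theta)h(x,z)$. A small $\epsilon$ yields (P).

Choose $m_1$ in $(0,k_0r_0^\rho]$ such that $W(0,m)\ge\beta'm$ on $[0,m_1]$. Choose $\sigma>0$ such that $\kappa_1=\kappa\min\{\nu^\sigma,N^{-\sigma}\}>1$, and put $\sigma'=\min\{\sigma,\theta\}$. Take $b>0$ so small that $bh$ and $b|x|^{-\sigma'}h$ are at most $m_1$ for $0<|x|\le Nr_0$.

The regular map $\varphi=\min\{bh,m_1\}$ is a subsolution. This follows from (P) when $|x|\le r_0$, and from (2) otherwise.

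Now let $v$ be a regular supersolution satisfying the hypothesis. For $a>0$, put

$$\varphi_a=h\cdot\min\{a|x|^\sigma,\ b|x|^{-\sigma'}\}.$$

On the band $\nu r\le|x|\le r$, we have $v\ge\nu v_*(r)$ and $\varphi_a\le aKr^{\theta+\sigma}$. So $v\ge\varphi_a$ on this band for some arbitrarily small $r$. By (2), $v\ge\varphi_a$ also holds on $r_0\le|x|\le Nr_0$.

For such an $r$, let $\lambda>0$ be the infimum of $v/\varphi_a$ on $\nu r\le|x|\le Nr_0$, and suppose that $\lambda<1$. When $r\le|x|\le r_0$, the choice $y$ in (P) stays in that range, and so

$$v(x,z)\ge W\big(0,\lambda M\varphi_a(y,z)\big)\ge\lambda\beta'M\varphi_a(y,z)\ge\lambda\kappa_1\varphi_a(x,z).$$

Thus $\lambda\ge\min\{1,\lambda\kappa_1\}$, which is impossible. Hence $\lambda\ge1$. Letting $r\to0$ and then $a\to\infty$, we get $v\ge b|x|^{-\sigma'}h$ for $0<|x|\le r_0$. Together with (2), this is the claim, with a constant independent of $v$.

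(b) The counterpart of (P) is the following.

**(N)** *There are $h\in\mathcal H_\theta$, $\beta'>\beta$, $\kappa>1$ and $\nu\in(0,1)$ such that, for $x\ne0$ and $y$ in $G(x,z)$, the vector $\hat y=y+\nu|x|e$ satisfies $\nu|x|\le|\hat y|\le2N|x|$ and $\beta'Mh(y,z)\le\beta'Mh(\hat y,z)\le h(x,z)/\kappa$.*

Take $h$ from Lemma 2 and $\nu=\epsilon\delta$. Then $\hat y\in H((1+\epsilon)x,z)$, so $Mh(\hat y,z)\le(1+\epsilon)^2\Gamma(\theta)h(x,z)$. A small $\epsilon$ yields (N).

By Assumptions 3 and 4, every non-decreasing $w$ satisfies

$$Tw(x,z)\le\beta'\sup_{y\in G(x,z)}Mw(\hat y,z)+K_1\langle x\rangle^\rho\tag{5}$$

for a fixed $K_1$. Since $\theta\le\rho$, it follows that $\min\{\bar\eta,Bh\}$ is a supersolution for large $B$.

Choose $\sigma>0$ such that $\kappa_1=\kappa\min\{\nu^\sigma,(2N)^{-\sigma}\}>1$, and choose $\kappa_2$ in $(1/\kappa_1,1)$. Put $\sigma'=\min\{\sigma,\rho-\theta\}$. Take $B$ such that $K_1\langle x\rangle^\rho\le(\kappa_2-1/\kappa_1)B|x|^{\sigma'}h$. For $a>0$, put

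$$\psi_a=h\cdot\max\{a|x|^{-\sigma},\ B|x|^{\sigma'}\}.$$

Let $v$ be a regular subsolution satisfying the hypothesis. On $\nu r\le|x|\le r$, we have $v\le v^*(r)$ and $\psi_a\ge akr^{\theta-\sigma}$. So $v\le\psi_a$ on this band for some arbitrarily small $r$.

For such an $r$, let $\lambda<\infty$ be the supremum of $v/\psi_a$ on $|x|\ge\nu r$, and suppose that $\lambda>1$. For $|x|\ge r$, (5) and (N) give

$$v\le\lambda\psi_a/\kappa_1+(\kappa_2-1/\kappa_1)\psi_a\le\lambda\kappa_2\psi_a.$$

Thus $\lambda\le\max\{1,\lambda\kappa_2\}$, which is impossible. Letting $r\to0$ and then $a\to0$ gives $v\le B|x|^{\sigma'}h$. As $v$ is bounded, the claim follows. ∎

**Proof of Lemma 5.** The bounds on $\theta_1$ and $\theta_2$ follow from (2) and boundedness. By Lemma 3, the same limits are obtained with $v^*$ in place of $v_*$. Take $\theta$ in $[\theta_1,\theta_2]$.

If $\beta\Gamma(\theta)>1$, Lemma 4(a) applies because $\theta_1<\theta+\sigma$. It gives $\theta\le\theta_2\le\max\{\theta-\sigma,0\}$. So $\theta=0$ and (i) holds.

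If $\beta\Gamma(\theta)<1$, Lemma 4(b) applies because $\theta_2>\theta-\sigma$. It gives $\theta\ge\theta_1\ge\min\{\theta+\sigma,\rho\}$. So $\theta=\rho$ and (ii) holds. ∎

**Proof of Lemma 6.** Call the fixed points $v_1$ and $v_2$. By symmetry, it suffices to show that $v_1\ge v_2$. Ratios and infima are taken at non-trivial states, and the choice $y=0$ is omitted.

*Step 1 (Case (a)).* The number $m_2=\inf v_2>0$ satisfies $m_2\ge W(0,m_2)$. Since $\beta>1$, the concave map $W(0,\cdot)$ is not linear on $[0,m]$ for any $m\ge m_2$.

Suppose that $\lambda=\inf v_1/v_2$, which is positive, is less than one. Then $W(c,\lambda m)>\lambda W(c,m)$ on $[0,\bar c]\times[m_2,\bar\eta]$. This follows from (1) when $c>0$ and from non-linearity when $c=0$. By compactness the difference is at least some $\epsilon>0$. Hence $v_1\ge T(\lambda v_2)\ge\lambda v_2+\epsilon$, which contradicts the definition of $\lambda$.

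*Step 2 (A reduction).* Let $\rho<1$. For $A\ge\bar\eta$, define

$$D=\{(x,z):x\ne0,\ v_2(x,z)\le A\langle x\rangle^\rho\},\qquad\lambda_A=\min\Big\{1,\inf_Dv_1/v_2\Big\}.$$

The set $D$ is non-empty, and $\lambda_A>0$ by (2). We claim that it suffices to find $A$ such that

$$v_1\ge\lambda_Av_2\quad\text{at all states.}\tag{6}$$

Suppose that (6) holds with $\lambda_A<1$. Given $y$ in $G(x,z)$, use the choice $(1-\mu)y$ for $v_1$. Its return is at least $c(x,y,z)$ and at least $k\mu^\rho\langle x\rangle^\rho$. Its continuation value is at least $tMv_2(y,z)$, where $t=(1-\mu)\lambda_A$. Apply the second inequality in (1) and take the supremum over $y$. This gives

$$v_1\ge(1-\mu)\lambda_Av_2+(1-\lambda_A)k\mu^\rho\langle x\rangle^\rho.$$

On $D$, therefore, $v_1/v_2\ge\lambda_A-\mu+(1-\lambda_A)k\mu^\rho/A$. Since $\rho<1$, the right side exceeds $\lambda_A$ for small $\mu$, a contradiction.

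In case (b), $D$ contains all non-trivial states for large $A$, so (6) is immediate.

*Step 3 (Case (c)).* Take $h$, $\beta'$ and $\kappa$ from (N) at $\theta$. As $\theta<\theta^*$, we can scale $h$ so that $v_2\le h$. Let $\epsilon=(1-\kappa^{-1/2})/2$, and take $A\ge\max\{\bar\eta,K_1/\epsilon\}$ with $K_1$ as in (5). For $s$ in $(0,1)$, put

$$F=v_2^{1+s}h^{-s}\le v_2\qquad\text{and}\qquad\lambda=\inf v_1/F.$$

The exponent of $F$ exceeds $\theta^*$, so $\lambda>0$. Suppose that $\lambda<\lambda_A$.

On $D$, we have $v_1\ge\lambda_AF$. At a state outside $D$, take any $y$ whose objective under $v_2$ is at least $(1-\epsilon)v_2(x,z)$, and put $m=Mv_2(y,z)$. That objective is at most $\beta'm+K_1\langle x\rangle^\rho\le\beta'm+\epsilon v_2(x,z)$. Hence $\beta'm\ge\kappa^{-1/2}v_2(x,z)$.

Apply log-convexity to $v_2=F^{1/(1+s)}h^{s/(1+s)}$ and use (N). This gives

$$MF(y,z)\ge m\Big(\frac{m}{Mh(y,z)}\Big)^s\ge m\,\kappa^{s/2}\Big(\frac{v_2(x,z)}{h(x,z)}\Big)^s.$$

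So $Mv_1(y,z)\ge tm$, where $t=\min\{1,\lambda\kappa^{s/2}(v_2(x,z)/h(x,z))^s\}$. By (1), taking the supremum over such $y$,

$$v_1(x,z)\ge tv_2(x,z)\ge\min\{1,\lambda\kappa^{s/2}\}F(x,z).$$

Thus $\lambda\ge\min\{\lambda_A,\lambda\kappa^{s/2}\}$, a contradiction. Hence $v_1\ge\lambda_AF$, and letting $s\to0$ gives (6).

*Step 4 (Case (d): the reserve).* Take $h$, $\beta'$, $\kappa$ and $r_0$ from (P) at $\theta$. Since $v_2^*(r)\le W(Kr^\rho,v_2^*(Nr))$, the limit $\ell=\lim_{r\to0}v_2^*(r)$ satisfies $\ell\le W(0,\ell)$.

There is $m_0>\ell$ such that $W(0,m)\ge\beta'm$ on $[0,m_0]$. If $\ell=0$, this holds because $\beta'<\beta$. If $\ell>0$, it holds because $W(0,m)/m$ is continuous and non-increasing, and is at least $1>\beta'$ at $\ell$. Choose $r_1\le r_0$ with $v_2^*(Nr_1)\le m_0$. Then

$$\beta'Mv_2(y',z)\le v_2(x',z)\quad\text{whenever }|x'|\le r_1\text{ and }y'\in G(x',z).\tag{7}$$

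Set $A=\bar\eta/r_1^\rho$, so that $D$ contains every state with $|x|\ge r_1$.

Call $x''$ a *reserve* if $0<|x''|\le Nr_0$. To each reserve and shock we assign a new reserve $y''$ in $G(x'',z)$.

- If $|x''|\le r_0$, we use the choice in (P), and set $\tilde\kappa=\kappa$.
- If $|x''|>r_0$, we use $y''=\delta r_0e/2$, and set $\tilde\kappa=\kappa_0$ for a small constant $\kappa_0$ in $(0,1)$. In this case Assumptions 1 and 3 give $W(c(x'',y'',z),0)\ge k_1$ for a constant $k_1>0$.

With $\kappa_0$ small enough, in both cases

$$\beta'Mh(y'',z)\ge\tilde\kappa\,h(x'',z).\tag{8}$$

*Step 5 (Case (d): comparison).* Fix $\mu$ in $(0,1)$. As $\theta>\theta^*$, we can scale $h$ so that $h(x'',z)\le v_1(\mu x'',z)$ for every reserve. This does not affect (8). Fix $s$ in $(0,1)$ with $\kappa_0^s\ge1-\mu k_1/(2\bar\eta)$. For $x'\ne0$ and a reserve $x''$, define

$$u=v_1\big((1-\mu)x'+\mu x'',z\big),\qquad F=(1-\mu)\,v_2(x',z)^{1-s}h(x'',z)^s.$$

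Then $u\ge h(x'',z)$ and $F\le\bar\eta$.

Let $\lambda$ be the infimum of $u/F$ over all $(x',x'',z)$. With $\tau=\max\{|x'|,|x''|\}$, we have $u\ge\tau^{\theta^*+o(1)}$ and $F\le\tau^{(1-s)\theta^*+s\theta+o(1)}$ as $\tau\to0$. By (2), $u$ is bounded away from zero when $\tau$ is. So $\lambda>0$. Suppose that $\lambda<\lambda_A$.

If $|x'|\ge r_1$, then $u\ge(1-\mu)\lambda_Av_2(x',z)$. Together with $u\ge h(x'',z)$, this gives $u\ge\lambda_AF$.

If $|x'|<r_1$, take any non-zero $y'$ in $G(x',z)$ and put $m=Mv_2(y',z)$. By convexity, $y=(1-\mu)y'+\mu y''$ is feasible at $(1-\mu)x'+\mu x''$. Log-concavity, (7) and (8) give

$$Mv_1(y,z)\ge\lambda(1-\mu)\,m^{1-s}Mh(y'',z)^s\ge(1-\mu)\,tm,$$

where

$$t=\min\Big\{1,\ \lambda\Big(\frac{\tilde\kappa\,h(x'',z)}{v_2(x',z)}\Big)^s\Big\}$$

does not depend on $y'$. By the concavity of $c$ and $W$,

$$u\ge(1-\mu)\,t\,W\big(c(x',y',z),m\big)+\mu W\big(c(x'',y'',z),0\big).$$

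Taking the supremum over $y'$,

$$u\ge(1-\mu)\,t\,v_2(x',z)+\mu W\big(c(x'',y'',z),0\big).$$

There are three possibilities.

- If $t=1$, then $u\ge(1-\mu)v_2(x',z)$ and $u\ge h(x'',z)$, so $u/F\ge1$.
- If $t<1$ and $|x''|\le r_0$, then $u/F\ge\lambda\kappa^s$.
- If $t<1$ and $|x''|>r_0$, then $u/F\ge\lambda\kappa_0^s+\mu k_1/\bar\eta\ge\lambda+\mu k_1/(2\bar\eta)$.

In every case $u/F$ exceeds $\lambda$ by a fixed amount, a contradiction. Hence $u\ge\lambda_AF$.

For $0<|x|<r_1$, take $x'=x''=x$, let $s\to0$, and then let $\mu\to0$. This gives (6) at these states. All other non-trivial states lie in $D$. ∎

**Proof of Lemma 7.** Let $\mathcal C$ be the class of regular maps or, if $M$ is concave, the class of concave maps in $\mathcal V$. It contains $\underline v$ and $\bar\eta\langle x\rangle^0$, and is closed under $T$ and under pointwise infima.

For $0<r\le\langle x_0\rangle$ and $0<a\le\bar\eta$, let $w_{a,r}$ be the infimum of the supersolutions in $\mathcal C$ that dominate $a\min\{|x|/r,1\}$. It is itself such a supersolution. So is $\min\{w_{a,r},Tw_{a,r}+a\langle x\rangle^0\}$, and therefore

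$$Tw_{a,r}\le w_{a,r}\le Tw_{a,r}+a.\tag{9}$$

For $a<a'\le\bar\eta$, the map $\min\{\bar\eta,(a'/a)w_{a,r}\}$ is a supersolution by (1). Hence $w_{a,r}\le w_{a',r}\le(a'/a)w_{a,r}$, and $w_{a,r}(x_0,z_0)$ is continuous in $a$. It equals $\underline v(x_0,z_0)$ for small $a$, by (2), and it equals $\bar\eta>\xi$ for $a=\bar\eta$. So it equals $\xi$ for some $a=a(r)$.

Take $r_j\to0$ such that $a(r_j)\to a^*$, and write $w_j=w_{a(r_j),r_j}$. By Lemma 1(c), we may assume that $w_j$ converges at interior $x$. Let $w=\liminf w_j$. This map is regular, $w(x_0,z_0)=\xi$, and $w\ge a^*$ at non-trivial states. Since $Tw_j\to Tw$, it is a supersolution. The hypothesis on $\xi$ therefore forces $a^*=0$.

By (9), $w_j\to Tw$ at all states. Hence $w=Tw$, and $w$ belongs to $\mathcal C$ as a pointwise limit. ∎

**Proof of Proposition 1.** (a) By Lemma 4(a), every regular supersolution $w\asymp1$ satisfies $w\ge k\langle x\rangle^\theta$, with $k$ independent of $w$. By Lemma 4(b), $\underline v\le K\langle x\rangle^{\theta'}$. For small $x_0\ne0$, Lemma 7 applies to every $\xi$ in the non-empty interval $(K|x_0|^{\theta'},k|x_0|^\theta)$.

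(b) By Lemma 5, $\underline v\asymp1$ and $\bar v\asymp1$. They coincide by Lemma 6(a), and all fixed points lie between them.

The last statement follows because $\Gamma(0)=1$. ∎

**Proof of Proposition 2.** Let $\Lambda=\log(\beta\Gamma)$. By Lemma 2, it is continuous, and convex or concave along with $M$. If it vanished on a non-degenerate interval, zero would be its minimum in the convex case and its maximum in the concave case. Then $\beta$ would be an endpoint of the window, which is excluded.

By Lemma 5, every regular fixed point thus has an exponent in the set $E$ that consists of the zeros of $\Lambda$, together with $0$ if $\Lambda(0)>0$ and $\rho$ if $\Lambda(\rho)<0$. In these last two cases the fixed point is $\asymp1$ or $\asymp\langle x\rangle^\rho$, respectively.

(a) We check that $E$ is a single point to which Lemma 6 applies.

- If $M$ is log-convex and $\beta>\beta_+$, then $\Lambda>0$, and case (a) applies.
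- If $M$ is log-convex and $\beta<1$, then $\Lambda(0)<0$. Either $\Lambda<0$ throughout and case (b) applies, or $E$ is the single zero of $\Lambda$ and case (c) applies.
- If $M$ is log-concave and $\beta<\beta_-$, then $\Lambda<0$, and case (b) applies.
- If $M$ is log-concave and $\beta>\beta_+$, then $\Lambda(\rho)>0$. When $\beta>1$, we have $\Lambda>0$ throughout and case (a) applies. When $\beta\le1$, $E$ is the single zero of $\Lambda$ and case (d) applies.

Hence $\underline v=\bar v$. Every orbit in $\mathcal V$ lies between the two orbits of Lemma 1(d), and so converges.

(b) In the log-convex case, $\Lambda(0)>0>\min\Lambda$. In the log-concave case, $\max\Lambda>0>\Lambda(\rho)$. In both, curvature gives $E=\{\theta^-,\theta^\circ,\theta^+\}$, with $\Lambda>0$ on $(\theta^-,\theta^\circ)$ and $\Lambda<0$ on $(\theta^\circ,\theta^+)$.

At most one regular fixed point has exponent $\theta^-$. This follows from Lemma 6(a) if $\beta>1$, and from Lemma 6(d) otherwise. At most one has exponent $\theta^+$. This follows from Lemma 6(b) if $\Lambda(\rho)<0$, and from Lemma 6(c) otherwise.

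For $\theta$ in $(\theta^-,\theta^\circ)$, the map $\bar v$ dominates the subsolution $\varphi$ of Lemma 4(a). Its exponent is thus at most $\theta$, and so equals $\theta^-$. Likewise, for $\theta$ in $(\theta^\circ,\theta^+)$, the map $\underline v$ lies below the supersolutions of Lemma 4(b), so its exponent is $\theta^+$. This proves claim 1.

For claim 3, suppose that $\langle x\rangle^\theta\lesssim v$ with $\theta<\theta^\circ$. Raising $\theta$ if necessary, assume that $\theta>\theta^-$. For small $t>0$, the regular subsolution $t\varphi$ lies below $v$. By Lemma 1(c), its orbit increases to a regular fixed point with exponent at most $\theta$, which must be $\bar v$. The orbit of $v$ lies between this orbit and that of $\bar\eta\langle x\rangle^0$, so it converges to $\bar v$.

If instead $v\lesssim\langle x\rangle^\theta$ with $\theta>\theta^\circ$, we may assume that $\theta<\theta^+$. Then $v\le\min\{\bar\eta,Bh\}$ for large $B$. The orbit of this supersolution decreases to a regular fixed point with exponent at least $\theta$, which must be $\underline v$. The orbit of $v$ lies between this orbit and that of $0$.

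Finally, by claim 3, the orbit of any supersolution $w\asymp1$ decreases to $\bar v$, so $w\ge\bar v$. Claim 2 then follows from Lemma 7. ∎

**Proof of Proposition 3.** By Remark 2, $\mathbb E\log R>0$, $\min R<1$ and $\gamma>1$. Thus $M$ is concave, and so are $\underline v$ and $\bar v$. Since $\beta<1$, we have $\theta^->0$. Every concave fixed point $v$ is therefore continuous, including at zero.

For $x>0$, the optimal choice $y$ exists and is unique. It satisfies $0<y<f(x,z)$, because $\rho<1$ and (2) give an infinite marginal gain at either end. Write $q=f(x,z)-y$. For small $x$, the smooth map $x'\mapsto(R(z)x'-y)^\rho+\beta Mv(y,z)$ touches the concave map $v(\cdot,z)$ from below at $x$. As in Benveniste and Scheinkman [2], $v$ is then differentiable at $x$, with

$$v_x(x,z)=\rho R(z)q^{\rho-1}.\tag{10}$$

(a) Let $a_0=0$ and

$$a_{n+1}=\max_{0\le t\le1}\big\{(1-t)^\rho+\beta\Gamma(\rho)a_nt^\rho\big\}=\big(1+s\,a_n^{1/(1-\rho)}\big)^{1-\rho}.$$

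Then $a_n$ increases to $a=(1-s)^{\rho-1}$. By induction, $T^n0\le a_n(R(z)x)^\rho$, with equality near zero. Hence $\underline v(x,z)/(R(z)x)^\rho\to a$ as $x\to0$.

By concavity, the derivative at $x$ lies between the difference quotients over $[x,(1+\epsilon)x]$ and $[(1-\epsilon)x,x]$. Letting $x\to0$ and then $\epsilon\to0$ gives $\underline v_x(x,z)/(\rho R(z)^\rho x^{\rho-1})\to a$. By (10), $q/(R(z)x)\to1-s$.

Suppose that $\log s+\mathbb E\log R<0$. There is then $r>0$ such that, while $x_t\le r$, the increments of $\log x_t$ are bounded above by those of a random walk with negative mean. With positive probability, such a walk never exceeds its starting point and tends to $-\infty$. From any $x_t\le1$, a fixed number of consecutive worst shocks brings capital below $r$. The conditional probability that $x_t\to0$ is thus bounded away from zero at every date $t\ge1$. By Lévy's zero-one law, $x_t\to0$ almost surely.

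(b) By Proposition 2, $v$ has an exponent $\theta$ in $(0,\rho)$. Choose $\epsilon>0$ with $(1-\theta)(1-\epsilon)>1-\rho$. By concavity, as $x\to0$,

$$v_x(x,z)\ge\frac{v(x^{1-\epsilon},z)-v(x,z)}{x^{1-\epsilon}}=x^{-(1-\theta)(1-\epsilon)+o(1)}.$$

By (10), $q/x\to0$, so the saving rate tends to one. For some $r>0$, the increments of $\log x_t$ while $x_t\le r$ are then bounded below by $\log R(z_t)-\tfrac12\mathbb E\log R$, which has positive mean. Capital is always positive. By the strong law of large numbers, it almost surely exceeds $r$ infinitely often. ∎
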